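\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Products are Sufficient for Proving the Refined Margin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin theory is the standard account of why boosted classifiers generalize.
To extend this account to gradient boosters, Gr{\o}nlund, Kamma and Larsen (2020) gave a refined margin bound.
It improves on the $k$'th margin bound of Gao and Zhou (2013) when the predictions of the base learners have small variance on the training points.
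We first explain why the usual technique, rounding a voting classifier to an average of sampled base learners, is poorly suited to this bound.
We then round to a product instead, and obtain a short proof of the full bound with explicit constants.
The only tail bounds needed are Markov's inequality and one Chernoff bound.
\end{abstract}

\section{Introduction}
Boosting algorithms such as AdaBoost~\cite{FS97} and gradient boosting~\cite{Fri01} predict by a weighted vote among many simple base learners.
Margin theory, initiated by Schapire et al.~\cite{SFBL98}, bounds the error of such a vote by how decisively it classifies the training data, with no dependence on the number of voters.

Let $\D$ be a distribution over $\X\times\{-1,1\}$, let $S\sim\D^m$ be a sample of $m\ge 2$ points, and let $\Hs$ be a finite set of base learners $h:\X\to[-1,1]$.
A \emph{voting classifier} is a convex combination $f=\sum_{h\in\Hs}\alpha_h h$, which we regard as given together with its weights.
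Its \emph{margin} on $(x,y)$ is $yf(x)$.
Writing $(x,y)\sim S$ for a uniformly chosen training point, we set
\[
\Loss_\D(f):=\Pr_{(x,y)\sim\D}[yf(x)\le 0]
\qquad\text{and}\qquad
\Loss_S^\theta(f):=\Pr_{(x,y)\sim S}[yf(x)<\theta].
\]
Following the bounds of Schapire et al.\ and Breiman~\cite{Bre99}, Gao and Zhou~\cite{GZ13} proved the $k$'th margin bound: with high probability, all voting classifiers satisfy
\begin{equation}\label{eq:kth}
\Loss_\D(f)\le \Loss_S^\theta(f)+O\left(\frac{\lg|\Hs|\lg m}{\theta^2m}+\sqrt{\Loss_S^\theta(f)\cdot\frac{\lg|\Hs|\lg m}{\theta^2m}}\right),
\end{equation}
where $\lg=\log_2$.
For $\{-1,1\}$-valued base learners, the logarithmic factors in~\eqref{eq:kth} and in its VC-dimension analogue have since been sharpened~\cite{HL25,LS25,Hog26}.
All of these bounds retain the factor $\theta^{-2}$.

Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} found that this factor is too pessimistic for gradient boosters, whose trees output values near $0$ on most points.
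Let $\Q(f)$ be the distribution on $\Hs$ that gives $h$ probability $\alpha_h$.
Define the variance of the vote at $x$, and its empirical moment, by
\[
v(x):=\E_{h\sim\Q(f)}\big[(f(x)-h(x))^2\big],
\qquad
M:=\Big(\E_{(x,y)\sim S}\big[v(x)^r\big]\Big)^{1/r},
\qquad
r:=\frac{\lg(16m)}{2}.
\]
Their main theorem~\cite[Theorem~1]{GKL20} is that with probability at least $1-\delta$, simultaneously for all voting classifiers $f$ and all $\theta>0$,
\begin{equation}\label{eq:refined}
\Loss_\D(f)\le \Loss_S^\theta(f)+O\left(\frac{N\lg|\Hs|+\lg(1/\delta)}{m}+\sqrt{\Loss_S^\theta(f)\cdot\frac{N\lg|\Hs|+\lg(1/\delta)}{m}}\right),
\end{equation}
where $N=O\big(\max\{\theta^{-2}M,\theta^{-1}\}\lg m\big)$.
Since $M\le1$, this contains~\eqref{eq:kth}, and when $M\le\theta$ it replaces $\theta^{-2}$ by $\theta^{-1}$.

\subsection{Our contribution.}
\paragraph{A short proof of the refined bound:}
We prove~\eqref{eq:refined} in full and with explicit constants.
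Like Schapire et al., we draw base learners $h_1,\dots,h_N$ independently from $\Q(f)$.
Rather than averaging them, we ask whether the product
\begin{equation}\label{eq:product}
\prod_{j=1}^N\Big(1+\frac{y\,h_j(x)}{k}\Big)
\end{equation}
exceeds $m$, for a suitable integer $k$.
If $f$ errs on $(x,y)$, then the product has expectation $(1+yf(x)/k)^N\le1$, \emph{whatever the variance at $x$}.
The variance is therefore needed only on the training points, which is where $M$ controls it.
This removes both of the technical parts of the original argument: the estimate of high moments of the rounding error, and the transfer of that estimate from $S$ to $\D$.

\textbf{Remark.}
Testing the mean of a bounded random variable with a product like~\eqref{eq:product} is a known idea.
The product is the capital of a gambler who always bets a $1/k$ fraction of her wealth; see Shafer and Vovk~\cite{SV01}, and see Waudby-Smith and Ramdas~\cite{WR24} for tests of this kind that adapt to the variance.
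Such products also underlie the second-order regret bounds of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07}.
What we add is their use as the rounding step in a margin bound.

\section{Insufficiency of rounding to averages}
This section describes the obstacle that the product avoids. It is not used in the proof.

The classic argument~\cite{SFBL98,GZ13}, whose sampling step goes back to Maurey, rounds $f$ to $g=\frac1N\sum_j h_j$ and considers the random set $\{(x,y):yg(x)\le\theta/2\}$.
This set should miss the training points of margin at least $\theta$, and it should contain the points on which $f$ errs.
For $N\approx\theta^{-2}\lg m$, Hoeffding's inequality gives both properties.
For the smaller $N$ in~\eqref{eq:refined}, Bernstein's inequality still gives the first, but the second may fail, since $M$ does not bound the variance outside the sample.
For instance, suppose that $M\le\theta\ll1/\lg m$, so that $N\approx\theta^{-1}\lg m$, and that on some unseen point the vote is evenly split between $-1$ and $1$.
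Then $f(x)=0$, while $g(x)$ has standard deviation $N^{-1/2}\gg\theta$.
This error escapes the set about half of the time.

\paragraph{Comparison to earlier work.}
Gr{\o}nlund et al.\ bound a moment of order $\lg m$ of $f-g$ by expanding it, counting index tuples and using log-convexity.
They then deal with unseen points through a second deviation inequality, for integers $0\le\ell\le N$:
\begin{equation}\label{eq:transfer}
\Pr_{\D}\big[|f-g|>\ell/N\big]\le 2\Pr_{S}\big[|f-g|>\ell/N\big]+O\left(\frac{N\lg|\Hs|+\lg(1/\delta)}{m}\right).
\end{equation}
Bernstein's inequality could replace the expansion, but it would leave the need for~\eqref{eq:transfer}, and that step is delicate.
In the arXiv version of~\cite{GKL20}, the union bound for~\eqref{eq:transfer} ranges over $g$ and $\ell$, whereas the inequality is applied to every $f$.
As stated, it does not hold uniformly in $f$.
To see this, let $x$ be uniform on $2m$ points, and let $\Hs$ consist of the zero function and the indicators of single points.
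Take $N=1$, $\ell=0$, $g=0$, and let $f$ be the average of the indicators of the unseen points.
The left side of~\eqref{eq:transfer} is then at least $1/2$, and the right side is $O(\lg(m/\delta)/m)$.
Their proof uses~\eqref{eq:transfer} only for $\ell/N\approx\theta/2$ and on average over $g$, so the example shows only that this route needs a further argument.
The theorem itself is correct, as we show below.

The closest earlier result is due to Koltchinskii and Panchenko~\cite[Theorem~3]{KP05}, who already used the pointwise variance $v(x)$ in a margin bound.
Their bound is for classes with polynomial covering numbers and, unlike~\eqref{eq:refined}, has a constant factor in front of the empirical terms.
They also round to an average.
They apply Bernstein's inequality where $v$ is small, and use a second random approximation, of $v$ itself, to compare its distributions under $\D$ and under $S$.
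Our proof has no counterpart of this comparison or of~\eqref{eq:transfer}.
It uses one random rounding and one union bound.

\section{Generalization Bound Proof}
We prove the following explicit form of~\eqref{eq:refined}.
Recall that $M$ depends on both $f$ and $S$.

\begin{theorem}\label{th:main}
Let $|\Hs|\ge2$ and $\delta\in(0,1)$, and for $N\in\mathbb{N}^+$ put $\eps_N:=\big(3N\ln|\Hs|+\ln(1/\delta)\big)/m$.
With probability at least $1-\delta$ over $S\sim\D^m$, every voting classifier $f$ and every $\theta\in(0,1]$ satisfy
\[
\Loss_\D(f)\le\Loss_S^\theta(f)+\sqrt{2\eps_N\Loss_S^\theta(f)}+4\eps_N,
\]
where $N:=\lceil4k\theta^{-1}\ln m\rceil$ and $k:=\lceil4+16M/\theta\rceil$.
\end{theorem}

Here $N\le60\max\{\theta^{-2}M,\theta^{-1}\}\lg m$, so this is the bound~\eqref{eq:refined}.
For $\theta>1$, that bound is trivial because $\Loss_S^\theta(f)=1$.
The degenerate case $|\Hs|=1$ is covered at the end of the section.

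\textbf{Proof overview.}
We round the set of points on which $f$ errs to a random member of a small family of sets, fixed before $S$ is drawn.
For $N\in\mathbb{N}^+$, let $\A_N$ be the family of all sets
\[
A(k;h_1,\dots,h_N):=\Big\{(x,y):\prod_{j=1}^N\Big(1+\frac{y\,h_j(x)}{k}\Big)\le m\Big\}
\]
with $k\in\{1,\dots,N\}$ and $h_1,\dots,h_N\in\Hs$.
Write $\D(A)$ for the probability of $A$ under $\D$, and $S(A)$ for the fraction of training points in $A$.
The first lemma is standard, and says that the sample does not greatly underestimate any of these sets.

\begin{lemma}\label{l:net}
With probability at least $1-\delta$ over $S\sim\D^m$, every $N\in\mathbb{N}^+$ and $A\in\A_N$ satisfy
\begin{equation}\label{eq:net}
\D(A)\le S(A)+\sqrt{2\eps_N S(A)}+2\eps_N.
\end{equation}
\end{lemma}

The second lemma says that the product tells errors apart from points of large margin and small variance.
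Note that its first part makes no assumption on the variance.

\begin{lemma}\label{l:product}
Let $Z_1,\dots,Z_N\in[-1,1]$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2$.
Let $k\ge2$ and $W:=\prod_{j=1}^N(1+Z_j/k)$.
\begin{enumerate}
\item If $\mu\le0$, then $\Pr[W>m]\le1/m$.
\item If $\mu\ge\theta>0$, $k\ge4+4\sigma^2/\theta$ and $N\ge4k\theta^{-1}\ln m$, then $\Pr[W\le m]\le1/m$.
\end{enumerate}
\end{lemma}

We deduce the theorem and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a sample $S$ for which the conclusion of Lemma~\ref{l:net} holds.
Fix any $f$ and $\theta$, and let $k$ and $N$ be as in the theorem.
Draw $h_1,\dots,h_N$ independently from $\Q(f)$ and let $A:=A(k;h_1,\dots,h_N)$.
Since $4\le k\le N$, we always have $A\in\A_N$.
For a fixed point $(x,y)$, the variables $Z_j:=yh_j(x)$ are i.i.d.\ with mean $yf(x)$ and variance $v(x)$, and $(x,y)\in A$ exactly when $W\le m$.

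By the first part of Lemma~\ref{l:product}, each point with $yf(x)\le0$ lies in $A$ with probability at least $1-1/m$.
Averaging over $(x,y)\sim\D$ gives
\begin{equation}\label{eq:D}
\E[\D(A)]\ge\Loss_\D(f)-1/m.
\end{equation}
Each training point has $v(x)^r\le mM^r\le(4M)^r$, because $4^r=16m$.
Thus $v(x)\le4M$, and so $k\ge4+4v(x)/\theta$.
By the second part of Lemma~\ref{l:product}, each training point with $yf(x)\ge\theta$ lies in $A$ with probability at most $1/m$.
Averaging over $(x,y)\sim S$ gives
\begin{equation}\label{eq:S}
\E[S(A)]\le\Loss_S^\theta(f)+1/m.
\end{equation}
Now take the expectation of~\eqref{eq:net} over $A$.
Using $\E\sqrt{S(A)}\le\sqrt{\E[S(A)]}$ together with~\eqref{eq:D} and~\eqref{eq:S}, we get
\[
\Loss_\D(f)
\le\Loss_S^\theta(f)+\frac2m+\sqrt{2\eps_N\Loss_S^\theta(f)+\frac{2\eps_N}{m}}+2\eps_N
\le\Loss_S^\theta(f)+\sqrt{2\eps_N\Loss_S^\theta(f)}+4\eps_N,
\]
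where the last step uses $2/m\le(3\ln2)/m\le\eps_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:product}]
Note that $W>0$.
If $\mu\le0$, then $\E[W]=(1+\mu/k)^N\le1$, and the first part follows from Markov's inequality.

For the second part, $\theta\le\mu\le1$ gives $\E[Z_j^2]=\mu^2+\sigma^2\le(1+\sigma^2/\theta)\mu\le k\mu/4$.
For $u\ge-1/2$ we have $\frac1{1+u}=1-u+\frac{u^2}{1+u}\le1-u+2u^2$.
Therefore
\[
\E\left[\frac1{1+Z_j/k}\right]\le1-\frac\mu k+\frac2{k^2}\cdot\frac{k\mu}4=1-\frac\mu{2k}\le e^{-\theta/(2k)}.
\]
By independence, $\E[1/W]\le e^{-N\theta/(2k)}\le m^{-2}$.
Markov's inequality now gives $\Pr[W\le m]=\Pr[1/W\ge1/m]\le1/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:net}]
The Chernoff bound states that a binomial variable $X$ satisfies $\Pr[X<(1-\gamma)\E X]\le e^{-\gamma^2\E X/2}$ for all $\gamma>0$ (see e.g.~\cite[Theorem~4.5]{MU05}; the case $\gamma\ge1$ is trivial).
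Fix a set $A$ and $\eps>0$, and write $p=\D(A)$ and $q=S(A)$.
We claim that
\begin{equation}\label{eq:single}
\Pr_{S\sim\D^m}\big[p>q+\sqrt{2\eps q}+2\eps\big]\le e^{-\eps m}.
\end{equation}
We may assume $p>0$.
Taking $X=mq$ and $\gamma=\sqrt{2\eps/p}$ shows that $p\le q+\sqrt{2\eps p}$, except with probability $e^{-\eps m}$.
This inequality reads $\sqrt p\,(\sqrt p-\sqrt{2\eps})\le q$, so it forces $\sqrt p\le\sqrt q+\sqrt{2\eps}$.
Substituting back gives $p\le q+\sqrt{2\eps q}+2\eps$, which proves~\eqref{eq:single}.

Since $|\A_N|\le N|\Hs|^N\le|\Hs|^{2N}$ and $e^{-\eps_Nm}=\delta|\Hs|^{-3N}$, the probability that~\eqref{eq:net} fails for some $N$ and some $A\in\A_N$ is at most $\sum_{N\ge1}\delta|\Hs|^{-N}\le\delta$.
\end{proof}

Finally, if $|\Hs|=1$, there is only one voting classifier $f$.
The set $A=\{(x,y):yf(x)\le0\}$ is then fixed, and has $S(A)\le\Loss_S^\theta(f)$ for all $\theta>0$.
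Applying~\eqref{eq:single} to it with $\eps=\ln(1/\delta)/m$ gives~\eqref{eq:refined} in this case too.

\end{document}
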